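\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\lo}{\underline\mu}
\newcommand{\hi}{\overline\mu}
\newcommand{\eps}{\varepsilon}

\title{Hiring and firing -- asymptotic revelation with fine salary menus and a few sincere employees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employee who knows their production capacity names a salary. The employer then learns the capacity as the drift of a Brownian motion and decides when to fire. We let the capacity have an arbitrary distribution with compact support in $(0,\infty)$, and let the salary come from a finite menu. With a probability in $(0,1/2]$, however small, the employee is sincere and asks for the largest salary below their capacity; otherwise the employee is strategic. We prove that, as the menu is refined, all perfect Bayesian equilibria lead to the same limit, although the game lacks the single-crossing property. In the limit the claim equals the capacity and the employer earns nothing. A strategic employee is fired when the accumulated loss reaches a boundary, which depends on the capacity distribution only through its support. If the support is an interval whose right endpoint does not exceed a critical value, then the boundary is constant in time and is obtained from an explicit differential equation.
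\end{abstract}

\section{Introduction}

An applicant who names a salary also conveys something about their ability. A large claim suggests confidence, but it makes the employer less tolerant of poor results. It is natural to ask how much the employer can infer from the claim alone, and what role is then left for observations made on the job.

Ekstr\"om and Tolonen-Weckstr\"om \cite{ET} formulate this situation as a signaling game with two capacities and two salaries. Under their ordering of the parameters no equilibrium is separating. They construct a semi-separating or pooling equilibrium, depending on the prior, and note that it is not the only one. We consider the following general version of their game.
\begin{itemize}
\item[(i)] The capacity $\mu$ has an arbitrary distribution whose support $\Theta$ is a compact subset of $(0,\infty)$.
\item[(ii)] The employee observes $\mu$ and names a salary $C$ from a finite menu of mesh $\Delta$. With probability $\eps$ the employee is \emph{sincere} and names the largest salary below $\mu$. Otherwise the employee is \emph{strategic}.
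\item[(iii)] The employer sees $C$ and the revenue $X_t=\mu t+\sigma W_t$, where $W$ is a Brownian motion, but does not see whether the employee is sincere. Without any power to commit, the employer picks a firing time $\tau\in[0,\infty]$.
\item[(iv)] Until time $\tau$ the employee collects $C\,dt$ and the employer collects $dX_t-C\,dt$. Both discount at rate $r$.
\end{itemize}

For signaling games in the tradition of Spence \cite{Sp}, the main selection theorem says that stability arguments single out the best separating outcome, the Riley outcome \cite{Ri}; see \cite{BS}, \cite{CK}, \cite{CS} and \cite{Ra}. This theorem rests on a single-crossing condition, and its conclusion can fail when the receiver has an additional source of information. In \cite{DG}, sufficiently informative grades make separating equilibria unstable, and the prediction depends on the prior; see also \cite{AP} on employer learning and \cite{CIS} on pooling under double crossing. When the signal is a price, separation can be supported by prices that leave the buyer indifferent; see \cite{El}, and \cite{VW}, where the buyer also receives one noisy observation of quality. The use of a small mass of honest senders as a selection device is taken from the theory of communication games, see \cite{Ch} and \cite{HKP}.

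Single crossing fails in our game as well (Remark~\ref{cross}). Nevertheless, we show that a Riley outcome is selected. If $\eps\in(0,1/2]$ and $\Delta$ is small, then \emph{every} perfect Bayesian equilibrium (PBE) satisfies
\[
\E|C-\mu|\leq 6\,\frac{\max\Theta}{\min\Theta}\,\Delta .
\]
How small $\Delta$ must be depends only on $\min\Theta$, $\max\Theta$, $\sigma$ and $r$. In particular, it does not depend on $\eps$. As $\Delta\to0$, the value and the firing time of a strategic employee converge to limits that do not depend on the menus, on the choice of equilibria, or on the prior beyond its support (Theorem~\ref{main}). Thus the claim reveals the capacity in the limit, and yet the employer continues to fire on the basis of results. We also compute the limit when $\Theta$ has two points, and when $\Theta$ is an interval that ends no later than a critical point (Theorem~\ref{explicit}).

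The main difficulty is that the employer's belief may degenerate as the claim becomes revealing. An employer who is certain that $\mu=C$ is indifferent between all firing rules. We therefore rescale and compactify the beliefs, and use optimal stopping theory to show that the best response remains unique on the compactification. The added points include the criteria behind locally most powerful sequential tests, cf.\ \cite{Be}. This uniqueness yields an estimate that replaces single crossing. We apply the estimate to functions touching the equilibrium value from below, in the manner of comparison proofs for viscosity solutions.

Section~\ref{setup} defines the game, and Section~\ref{filter} treats the employer's stopping problem. The convergence theorem is derived in Section~\ref{limit}. Section~\ref{ext} contains the explicit solutions and, for finitely many types, a result on perturbations other than sincerity.

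\section{Set-up}\label{setup}

Fix $\sigma>0$ and $r>0$. Let $F$ be the distribution of $\mu$. Its support $\Theta$ is compact, with $\lo:=\min\Theta>0$ and $\hi:=\max\Theta$. Denote by $\P_\theta$ the law of $X_t=\theta t+\sigma W_t$ on the space of continuous paths, which carries the right-continuous filtration generated by $X$.

A \emph{firing rule} is an adapted, right-continuous, non-increasing process $S$ with values in $[0,1]$. It is implemented by firing at $\tau=\inf\{t\geq0:S_t\leq\xi\}$, where $\xi$ is an independent uniform variable. A stopping time $\tau$ is identified with the \emph{pure} rule $\mathbf 1_{\{t<\tau\}}$. Thus $S=0$ means no hiring and $S=1$ means no firing. We write $\mathcal S$ for the set of rules, and
\[
T_S(\theta):=\E_\theta\left[\int_0^\infty re^{-rt}S_t\,dt\right]=1-\E_\theta\left[e^{-r\tau}\right]
\]
for the discounted tenure of type $\theta$. All payoffs are multiplied by $r$. With salary $c$ and rule $S$, an employee of type $\theta$ then receives $cT_S(\theta)$, and the employer receives $(\theta-c)T_S(\theta)$.

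A \emph{menu} is a finite set $\mathcal C\subset(0,\infty)$ with at least one element below $\lo$. The sincere claim and the mesh are
\[
s(\theta):=\max\{c\in\mathcal C:c<\theta\},\qquad \Delta:=\sup_{\theta\in\Theta}\,(\theta-s(\theta)).
\]
Let $\mathcal A$ be the set of families $a=(a_c)_{c\in\mathcal C}$ of non-negative measurable functions on $\Theta$ with sum one. Here $a_c(\theta)$ is the probability that type $\theta$ claims $c$. Independently of $\mu$, the employee is strategic with probability $1-\eps$ and chooses some $a\in\mathcal A$. With probability $\eps\in[0,1)$ the employee follows a fixed $\varphi\in\mathcal A$. Hence
\begin{equation}\label{law}
\P(\mu\in d\theta,\,C=c)=\big((1-\eps)a_c(\theta)+\eps\varphi_c(\theta)\big)F(d\theta).
\end{equation}
By the \emph{sincere game} we mean the case $\varphi_c(\theta)=\mathbf 1_{\{s(\theta)=c\}}$ and $\eps\in(0,1/2]$. The employer specifies a rule $S_c\in\mathcal S$ and a belief $\Pi_c$, a probability measure on $\Theta$, for each $c\in\mathcal C$. The value of a strategic employee is
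\[
U(\theta):=\max_{c\in\mathcal C}cT_{S_c}(\theta),\qquad\theta\in\Theta,
\]
and a maximizing claim is called \emph{optimal for $\theta$}.

\begin{definition}{\bf (Perfect Bayesian equilibrium.)}
A PBE is a triple $(a,(S_c),(\Pi_c))$ with the following properties.
\begin{itemize}
\item[\normalfont(A)] For $F$-almost every $\theta$, each $c$ with $a_c(\theta)>0$ is optimal for $\theta$. For each $c\in\mathcal C$, the rule $S_c$ maximizes $\int(\theta-c)T_S(\theta)\,\Pi_c(d\theta)$ over $S\in\mathcal S$.
\item[\normalfont(B)] If $\P(C=c)>0$, then $\Pi_c$ is the law of $\mu$ given $C=c$ under \eqref{law}.
\end{itemize}
\end{definition}

Whatever the beliefs, (A) forces $S_c=1$ for $c<\lo$ and $S_c=0$ for $c>\hi$. In particular, every PBE has
\begin{equation}\label{floor}
U\geq s(\lo)\geq\lo-\Delta .
\end{equation}

\begin{remark}
Some selection device is needed for our result. If $\eps=0$, then every menu admits a PBE in which all types claim $s(\lo)$, while larger claims are attributed to $\lo$ and rejected. The presence of sincere employees rules out such beliefs. It does not by itself prevent distant types from sharing a salary, and excluding this is the main task below.
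\end{remark}

\section{Filtering and stopping}\label{filter}

Let $I:=[\lo/2,\hi]$. For $f\in C^2(I)$ put $\|f\|:=\max_{0\leq j\leq2}\sup_I|f^{(j)}|$, and let
\[
f[x,y]:=\int_0^1f'(x+u(y-x))\,du
\]
be the divided difference. We identify rules that agree almost everywhere with respect to $\mathbb Q:=re^{-rt}dt\otimes\P_0$, and give $\mathcal S$ the weak topology of $L^2(\mathbb Q)$.

\begin{lemma}\label{compact}
The set $\mathcal S$ is convex, compact and metrizable. The map $S\mapsto T_S$ is affine and continuous from $\mathcal S$ to $C^2(I)$.
\end{lemma}

\begin{proof}
If rules $S^n$ converge almost everywhere, then the right-continuous version of $\limsup_nS^n$ is a rule that represents the limit. So $\mathcal S$ is a bounded, convex and norm-closed subset of a separable Hilbert space, which gives the first assertion.

Put $L^\theta_t=\exp(\theta X_t/\sigma^2-\theta^2t/(2\sigma^2))$. Then $T_S(\theta)=\int SL^\theta\,d\mathbb Q$. This is continuous in $S$, since $L^\theta\in L^1(\mathbb Q)$ and rules are uniformly bounded. The $\theta$-derivatives of $L^\theta_t$ are $L^\theta_t$ times Hermite polynomials, so
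\begin{equation}\label{hermite}
\E_0|\partial_\theta^jL_t^\theta|\leq\sqrt{j!}\,(\sqrt t/\sigma)^j .
\end{equation}
The first three derivatives of $T_S$ are therefore bounded uniformly in $S$, and the Arzel\`a--Ascoli theorem gives continuity in $C^2(I)$.
\end{proof}

An \emph{extended belief} is a triple $\Gamma=(c,\beta,\pi)$, where $c\in I$, $\beta\in\mathbb R$, and $\pi$ is a non-negative measure on $I$ with $|\beta|+\pi(I)=1$. It acts on functions by
\[
\Gamma(f):=\beta f(c)+\int f[c,y]\,\pi(dy).
\]
With weak convergence for $\pi$, the extended beliefs form a compact metrizable space. By Lemma~\ref{compact}, $\Gamma(T_S)$ is jointly continuous in $(\Gamma,S)$.

A salary $c\in I$ and a probability measure $\nu\neq\delta_c$ on $I$ define an extended belief through
\begin{equation}\label{norm}
\beta=\frac1N\int(y-c)\,d\nu,\quad \pi(dy)=\frac{(y-c)^2}{N}\,\nu(dy),\quad
N=\left|\int(y-c)\,d\nu\right|+\int(y-c)^2\,d\nu .
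\end{equation}
Then $\int(y-c)f(y)\,\nu(dy)=N\Gamma(f)$, so an employer with belief $\nu$ maximizes $\Gamma(T_S)$. The normalization keeps this criterion from vanishing when $\nu$ approaches $\delta_c$.

\begin{lemma}\label{unique}
For every extended belief $\Gamma=(c,\beta,\pi)$, the map $S\mapsto\Gamma(T_S)$ has exactly one maximizer $S^\Gamma$ in $\mathcal S$. It is the pure rule
\[
\tau^\Gamma=\inf\{t\geq0:X_t-ct\leq b(t)\},
\]
where $b$ is Lipschitz or identically $\pm\infty$. If $\pi$ is carried by $\{y\leq c\}$, then $b$ is non-increasing. If $S^\Gamma\neq0$, then the maximum is strictly positive.
\end{lemma}

\begin{proof}
If $\pi=0$, then $\beta=\pm1$ and the assertions are clear. Let $\pi\neq0$. We work under $\P_c$ and put $Z_t=X_t-ct$,
\[
\Lambda_y(t,z)=\exp\left(\frac{(y-c)z}{\sigma^2}-\frac{(y-c)^2t}{2\sigma^2}\right),\qquad
h(t,z)=\beta+\int\frac{\Lambda_y(t,z)-1}{y-c}\,\pi(dy),
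\]
with the integrand read as $z/\sigma^2$ at $y=c$. In the case \eqref{norm}, $h(t,Z_t)$ is the unnormalized filter for $\mu-c$. As in \eqref{hermite}, $\E_c|h(t+u,z+Z_u)|=O(1+\sqrt u)$ for each $(t,z)$. A change of measure gives
\[
\Gamma(T_S)=\E_c\left[\int_0^\infty re^{-rt}S_t\,h(t,Z_t)\,dt\right].
\]
Moreover,
\begin{equation}\label{cone}
h_z=\frac1{\sigma^2}\int\Lambda_y\,d\pi>0,\qquad
h_t=-\frac1{2\sigma^2}\int(y-c)\Lambda_y\,d\pi,\qquad |h_t|\leq\hi\,h_z .
\end{equation}

Define
\[
v(t,z):=\sup_\tau\E_c\left[\int_0^\tau re^{-ru}h(t+u,z+Z_u)\,du\right]\in[0,\infty).
\]
Since $h_z(t+u,z+Z_u)$ is a martingale in $u$, \eqref{cone} shows that $v$ is locally Lipschitz. It also shows that $v(t',z')\geq v(t,z)$ whenever $z'-z\geq\hi|t'-t|$. Hence $\{v=0\}=\{z\leq b(t)\}$, with $b$ Lipschitz or identically $\pm\infty$. If $\pi$ is carried by $\{y\leq c\}$, then $h_t\geq0$, so $v$ is non-decreasing in $t$ and $b$ is non-increasing.

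For a continuous gain process with integrable supremum on a compact time interval, the first time at which it meets its Snell envelope is the smallest optimal stopping time \cite[Theorem~2.2]{PS}. Applied on $[0,\infty]$, this shows that $\tau^\Gamma$ is optimal and that every optimal stopping time $\tau$ satisfies $\tau\geq\tau^\Gamma$.

For the reverse inequality, let $\eta>0$, $\tau_\eta=\inf\{t\geq0:Z_t+\eta\leq b(t)\}$ and $A=\{\tau_\eta<\tau\}$. If $\P_c(A)>0$, then $h_z>0$ and the strong Markov property give
\begin{align*}
\E_c\left[\mathbf 1_A\int_{\tau_\eta}^\tau re^{-rt}h(t,Z_t)\,dt\right]
&<\E_c\left[\mathbf 1_A\int_{\tau_\eta}^\tau re^{-rt}h(t,Z_t+\eta)\,dt\right]\\
&\leq\E_c\left[\mathbf 1_Ae^{-r\tau_\eta}v(\tau_\eta,Z_{\tau_\eta}+\eta)\right]=0 .
\end{align*}
Then $\tau\wedge\tau_\eta$ would be strictly better than $\tau$. Thus $\tau\leq\tau_\eta$. By the law of the iterated logarithm, Brownian motion passes strictly below a Lipschitz curve immediately after reaching it. So $\tau_\eta\downarrow\tau^\Gamma$ as $\eta\downarrow0$, and $\tau=\tau^\Gamma$.

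A general rule is the average over $u\in(0,1)$ of the pure rules $\inf\{t:S_t\leq u\}$. If it is optimal, then almost all of these are optimal, so it equals $S^\Gamma$. The last assertion follows from uniqueness, because $\Gamma(T_0)=0$.
\end{proof}

Existence of equilibria follows from a standard argument, which we include for completeness.

\begin{lemma}\label{exist}
A PBE exists for every menu, every $\eps\in[0,1)$ and every $\varphi\in\mathcal A$.
\end{lemma}

\begin{proof}
Give $\mathcal A$ the weak topology of $L^2(F;\mathbb R^{\mathcal C})$, and require $S_c=1$ for $c<\lo$. Both strategy sets are then compact and convex. The ex ante payoffs of the strategic employee and of the employer are affine in the player's own strategy, and jointly continuous by Lemma~\ref{compact}. The best-response correspondence thus has a closed graph and non-empty convex values, so it has a fixed point \cite{Gl}.

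For claims of positive probability, define $\Pi_c$ by (B). For the other claims put $\Pi_c=\delta_{\lo}$, and replace $S_c$ by $0$ if $c\geq\lo$. This only makes unused claims less attractive, so the result is a PBE.
\end{proof}

\begin{remark}\label{cross}
Put
\[
\kappa:=\sigma\sqrt{2r},\qquad\psi(x):=\sqrt{1+x^2}-x=e^{-\operatorname{arsinh}x}.
\]
For $\tau=\inf\{t\geq0:kt-X_t\geq\sigma l/\sqrt{2r}\}$ with $l>0$, the Laplace transform of a Brownian passage time gives
\begin{equation}\label{line}
T_\tau(y)=1-\exp\left(-l\,\psi\Big(\frac{k-y}{\kappa}\Big)\right).
\end{equation}
Such rules are best responses to two-point beliefs with midpoint $k$, cf.\ \cite{ET}. For two slopes $k\neq k'$, the ratio of the exponents is non-constant and symmetric in $y$ about $(k+k')/2$. With suitable intercepts the two tenure curves therefore cross twice. So single crossing fails even at a fixed salary.
\end{remark}

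\section{A separating limit}\label{limit}

An \emph{offer} is a pair $(k,R)\in(0,\infty)\times\mathcal S$, where $k$ need not belong to the menu. It \emph{supports} a function $V:\Theta\to\mathbb R$ \emph{at} $\theta\in\Theta$ if
\[
kT_R\leq V\ \text{ on }\Theta\qquad\text{and}\qquad kT_R(\theta)=V(\theta).
\]
For example, if $c$ is optimal for $\theta$, then $(c,S_c)$ supports $U$ at $\theta$. In Subsections~\ref{employer}--\ref{employee} we show that no offer with salary much below $\theta$ can support an equilibrium value at $\theta$. In Subsection~\ref{verify} we verify that this property determines the limit.

\subsection{The employer's perspective}\label{employer}

After a claim $c$, the employer wants to keep the types above $c$ and dismiss those below it. Suppose that a cheaper offer is at least as good for some type just above $c$, and no better for the claimants below $c$. Then its rule discriminates better than the one in use, which nearly contradicts optimality. The next lemma makes this precise. It is essential that $\alpha$ can be taken small.

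\begin{lemma}\label{key}
For all $t_0>0$ and $\alpha>0$ there is $\rho_0=\rho_0(t_0,\alpha,I,\sigma,r)>0$ such that the following holds for $\rho\in(0,\rho_0]$. Let $c\in I$, let $\nu\neq\delta_c$ be a probability measure on $I\cap(-\infty,c+\rho]$, and assume that the employer's best response $S$ to $(c,\nu)$ has $\max_IT_S\geq t_0$. Let $R\in\mathcal S$ and $\lambda>0$ be such that $D:=T_S-\lambda T_R$ satisfies
\[
D\geq0\quad\nu\text{-a.e.\ on }\{y<c\},\qquad D(\theta)\leq0\quad\text{for some }\theta\in I\cap[c,c+\rho].
\]
Then $\lambda\geq1-\alpha\rho$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be given by \eqref{norm}. We first show that
\begin{equation}\label{small}
\Gamma(D)\leq\rho\|D\| .
\end{equation}
Take $x,y\in I$ with $x<c\leq y\leq c+\rho$ and $D(x)\geq0$. Then $D[x,\theta]\leq0$ and $|y-\theta|\leq\rho$, so $D[x,y]\leq\rho\|D\|$. Consequently
\begin{equation}\label{three}
D(y)\leq\rho\|D\|,\qquad -D(x)\leq0,\qquad D(y)-D(x)\leq\rho\|D\|\,(y-x).
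\end{equation}
Let $m_\pm(dy)=(y-c)^\pm\nu(dy)$, and let $A$ be the smaller of their two masses. Write $m_\pm=m_\pm^0+m_\pm^1$, where $m^0_\pm$ is a multiple of $m_\pm$ with mass $A$. The remainders $m^1_\pm$ have total mass $|\int(y-c)\,d\nu|$. Integrate the three inequalities in \eqref{three} against $m^1_+$, against $m^1_-$ and, if $A>0$, against $m^0_-\otimes m^0_+/A$, respectively. Since $y-x=(y-c)+(c-x)$, adding the results gives
\[
\int(y-c)D(y)\,\nu(dy)\leq\rho\|D\|\left(\Big|\int(y-c)\,d\nu\Big|+\int(y-c)^2\,d\nu\right),
\]
which is \eqref{small}.

If the lemma fails, then there is a sequence of such data with $\rho_n\to0$ and $\lambda_n<1-\alpha\rho_n$. By \eqref{small},
\begin{equation}\label{split}
(1-\lambda_n)\,\Gamma_n(T_{S^n})+\lambda_n\,\Gamma_n(T_{S^n}-T_{R^n})\leq\rho_n\|D_n\| .
\end{equation}
Both terms on the left are non-negative, since $S^n$ is a best response. Pass to a subsequence with $\Gamma_n\to\Gamma$, $S^n\to S$ and $R^n\to R$. By continuity $S=S^\Gamma$ and $\max_IT_S\geq t_0$, so $\Gamma(T_S)>0$ by Lemma~\ref{unique}.

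The norms $\|D_n\|$ are bounded. Therefore \eqref{split} gives first $\lambda_n\to1$ and then $\Gamma(T_R)=\Gamma(T_S)$. By uniqueness $R=S$, and so $\|D_n\|\to0$ by Lemma~\ref{compact}. But \eqref{split} also gives $\alpha\Gamma_n(T_{S^n})\leq\|D_n\|$, where the left-hand side has a positive limit. This is a contradiction.
\end{proof}

\subsection{The employee's perspective}\label{employee}

From now on we fix
\[
t_0:=\frac{\lo}{2\hi},\qquad\alpha:=\frac1{2\hi},\qquad\Delta_0:=\frac12\min\{\lo,\rho_0\}.
\]
Note that $\Delta_0$ depends only on $\lo$, $\hi$, $\sigma$ and $r$. Consider a PBE of the sincere game with $\Delta\leq\Delta_0$, and a claim $c$ of positive probability. Claimants with capacity below $c$ are strategic, so (A), (B) and \eqref{floor} give
\begin{equation}\label{below}
cT_{S_c}(y)=U(y)\quad\text{and}\quad T_{S_c}(y)\geq t_0\qquad\text{for $\Pi_c$-a.e.\ }y<c .
\end{equation}

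\begin{lemma}\label{touch}
Let $U$ be the value in a PBE of the sincere game with $\Delta\leq\Delta_0$. If an offer $(k,R)$ supports $U$ at $\theta$, then $k\geq\theta-2\Delta$.
\end{lemma}

\begin{proof}
Let $\mathcal C_+:=\{c\in\mathcal C:\P(s(\mu)=c)>0\}\subset I$. The union of the intervals $[c,c+\Delta]$, $c\in\mathcal C_+$, is closed and has full $F$-measure, so it contains $\Theta$. It therefore suffices to prove, for each $c\in\mathcal C_+$, that
\begin{equation}\label{ind}
\text{if $(k,R)$ supports $U$ at some $\theta\in\Theta\cap[c,c+\Delta]$, then $k\geq c-\Delta$.}
\end{equation}
We argue by induction from the top. Fix $c\in\mathcal C_+$ and assume \eqref{ind} for all larger elements of $\mathcal C_+$, if there are any.

We claim that $\Pi_c$ is carried by $(-\infty,c+2\Delta]$. Sincere claimants lie in $(c,c+\Delta]$. Suppose that $c$ is optimal for some $y\in\Theta$ with $y>c+2\Delta$, and choose $c'\in\mathcal C_+$ with $y\in[c',c'+\Delta]$. Then $c'>c+\Delta$. The offer $(c,S_c)$ supports $U$ at $y$, so the induction hypothesis gives $c\geq c'-\Delta$, which is absurd. This proves the claim.

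Sincere claimants ensure that $\Pi_c\neq\delta_c$. If $\Pi_c$ gives no mass to $\{y<c\}$, then $S_c=1$, and otherwise \eqref{below} applies. In both cases $\max_IT_{S_c}\geq t_0$.

Now let $(k,R)$ and $\theta$ be as in \eqref{ind}, and put $D=T_{S_c}-(k/c)T_R$. Then $D(\theta)\leq0$, because $cT_{S_c}(\theta)\leq U(\theta)=kT_R(\theta)$. Also $D\geq0$ $\Pi_c$-a.e.\ below $c$, by \eqref{below} and $kT_R\leq U$. Lemma~\ref{key} with $\rho=2\Delta$ gives $k/c\geq1-\Delta/\hi$, and hence $k\geq c-\Delta$.
\end{proof}

\subsection{Verification of the limit}\label{verify}

Call $V:\Theta\to\mathbb R$ a \emph{separating value} if, for each $\theta\in\Theta$, some offer with salary $\theta$ supports $V$ at $\theta$. In words, each type is paid exactly its capacity and has no wish to imitate another type. The constant $\lo$ is a separating value, as is seen from the constant rules $\lo/\theta$. Every separating value is a supremum of functions $\theta T_R$, and is therefore Lipschitz. Our candidate limit, the analogue of the Riley outcome, is
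\[
U^*(\theta):=\sup\{V(\theta):V\text{ is a separating value}\}.
\]
It depends on $F$ only through $\Theta$, and $\lo\leq U^*(\theta)\leq\theta$.

\begin{theorem}\label{main}
Let $F$ be any distribution with compact support $\Theta\subset(0,\infty)$.
\begin{itemize}
\item[\normalfont(a)] In every PBE of the sincere game with $\Delta\leq\Delta_0$ and $\eps\in(0,1/2]$,
\[
C\geq\mu-2\Delta\ \text{ a.s.},\qquad\E|C-\mu|\leq\frac{6\hi}{\lo}\Delta,\qquad U\geq\Big(1-\frac{2\Delta}{\lo}\Big)U^*,
\]
and the employer's expected payoff lies in $[0,2\Delta]$.
\item[\normalfont(b)] The function $U^*$ is a separating value. For each $\theta\in\Theta$ there is exactly one rule $R=R^\theta$ such that
\begin{equation}\label{onesided}
\theta T_R\leq U^*\ \text{ on }\Theta\cap[\lo,\theta],\qquad\theta T_R(\theta)=U^*(\theta).
\end{equation}
This rule is a stopping time $\tau_\theta$. We have $\tau_{\lo}=\infty$, and for $\theta>\lo$,
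\[
\tau_\theta=\inf\{t\geq0:\theta t-X_t\geq B_\theta(t)\}
\]
with a positive, non-decreasing Lipschitz function $B_\theta$.
\item[\normalfont(c)] Take any sequence of sincere games with $\Delta_n\to0$ and $\eps_n\in(0,1/2]$, and any PBE of each game, with value $U_n$ and firing time $\tau^n$. Then $U_n\to U^*$ uniformly on $\Theta$, and
\[
\E\left[\,\big|e^{-r\tau^n}-e^{-r\tau_\mu}\big|\ \Big|\ \text{the employee is strategic}\right]\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The proof has four parts.

\medskip\noindent{\bf The bounds in (a).}
Lemma~\ref{touch}, applied to the offers $(c,S_c)$, gives $C\geq\mu-2\Delta$ for strategic employees. For sincere ones this is obvious. For a claim $c$ of positive probability, the option of not hiring and \eqref{below} give
\[
0\leq\int(y-c)T_{S_c}(y)\,\Pi_c(dy)\leq2\Delta-t_0\int(c-y)^+\,\Pi_c(dy).
\]
This bounds the employer's payoff. It also gives $\E|C-\mu|\leq2\Delta(1+1/t_0)\leq6\hi\Delta/\lo$.

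Next, let $V\not\equiv0$ be a separating value. Let $\theta$ maximize $V/U$ over $\Theta$, and put $\lambda=U(\theta)/V(\theta)$. If $(\theta,R)$ supports $V$ at $\theta$, then $(\lambda\theta,R)$ supports $U$ at $\theta$. By Lemma~\ref{touch}, $\lambda\geq1-2\Delta/\lo$. Since $U\geq\lambda V$, taking the supremum over $V$ completes the proof of (a).

\medskip\noindent{\bf Convergence of the values.}
Consider a sequence as in (c), with rules $S^n_c$. Such sequences exist by Lemma~\ref{exist}. The functions $U_n$ are uniformly bounded and uniformly Lipschitz. Let $U_\infty$ be the uniform limit of a subsequence. By (a), $U_\infty\geq U^*$.

Fix $\theta\in\Theta$. Every neighborhood of $\theta$ has positive $F$-measure. Given that the employee is strategic, $|C-\mu|$ tends to zero in probability, by (a) and $\eps_n\leq1/2$. So there are types $\theta_n\to\theta$ and claims $c_n\to\theta$ with $c_n$ optimal for $\theta_n$. If $R$ is a limit point of $S^n_{c_n}$, then $(\theta,R)$ supports $U_\infty$ at $\theta$. Hence $U_\infty$ is a separating value, and so $U_\infty=U^*$. This proves that $U_n\to U^*$ uniformly and that $U^*$ is a separating value.

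We record a consequence. For every offer $(k,R)$ and every $\theta\in\Theta$,
\begin{equation}\label{star}
kT_R<U^*\text{ on }\Theta\cap[\lo,\theta)\ \text{ and }\ kT_R(\theta)=U^*(\theta)\quad\Longrightarrow\quad k\geq\theta .
\end{equation}
Indeed, let $\theta_n$ maximize $kT_R/U_n$ over $\Theta$, and denote the maximum by $1/\lambda_n$. Then $(\lambda_nk,R)$ supports $U_n$ at $\theta_n$, so $\lambda_nk\geq\theta_n-2\Delta_n$ for large $n$. We have $\limsup_n\lambda_n\leq1$. Every limit point of $\theta_n$ maximizes $kT_R/U^*$, and is therefore at least $\theta$. Letting $n\to\infty$ gives \eqref{star}.

\medskip\noindent{\bf The limiting firing rule.}
Since $U^*$ is a separating value, \eqref{onesided} has a solution. Let $R$ be any solution. We show that $R$ is the best response to an extended belief. Put $J=[\lo,\theta]$ and $M=\|T_R\|/T_R(\theta)$. In $\mathbb R\times C(J)$, consider the convex set and the open convex cone
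\begin{align*}
K&=\big\{(f(\theta),f[\theta,\cdot\,]):f=T_S-T_R,\ S\in\mathcal S\big\},\\
O&=\big\{(u,\chi):u>0,\ \chi>Mu\text{ on }J\big\}.
\end{align*}
Suppose that some $S$ yields a point $(u,\chi)\in K\cap O$. Then $\lambda:=T_R(\theta)/T_S(\theta)<1$. The function
\[
G:=T_S-T_R/\lambda=(T_S-T_R)-u\,T_R/T_R(\theta)
\]
has $G(\theta)=0$ and $G[\theta,\cdot\,]\geq\chi-Mu>0$ on $J$. Hence $G<0$ on $[\lo,\theta)$, and the offer $(\lambda\theta,S)$ violates \eqref{star}. So $K$ and $O$ are disjoint.

The origin belongs to both $K$ and the closure of $O$. By the Hahn--Banach theorem there is thus a non-zero functional $(u,\chi)\mapsto\beta u+\int_J\chi\,d\pi$ that is non-positive on $K$ and non-negative on $O$. The closure of $O$ contains $(0,\chi)$ for all $\chi\geq0$, so $\pi\geq0$. After normalization, $\Gamma=(\theta,\beta,\pi)$ is an extended belief and $R=S^\Gamma$.

By Lemma~\ref{unique}, $R$ is pure with a non-increasing boundary $b=:-B_\theta$. Since $T_R(\theta)>0$, we have $B_\theta(0)>0$. Since $U^*(\lo)=\lo$, \eqref{onesided} shows that $R=1$ if and only if $\theta=\lo$. Finally, the solutions of \eqref{onesided} form a convex set of pure rules. The average of two distinct pure rules is not pure, so the solution is unique. This proves (b). By compactness and uniqueness, $\theta\mapsto R^\theta$ is continuous.

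\medskip\noindent{\bf Convergence of the firing times.}
If $\tau$ implements $S$, then
\[
d(\theta,S):=\E_\theta\big|e^{-r\tau}-e^{-r\tau_\theta}\big|=\int\big(S+R^\theta-2SR^\theta\big)L^\theta\,d\mathbb Q,
\]
because $R^\theta$ is pure. This is continuous in each variable, and it vanishes at $S=R^\theta$. Let $e_n(\theta)$ be the largest value of $d(\theta,S^n_c)$ over claims $c$ that are optimal for $\theta$ and satisfy $|c-\theta|\leq\sqrt{\Delta_n}$, with $e_n(\theta)=0$ if there is no such claim. Every limit point of these rules solves \eqref{onesided}, so $e_n(\theta)\to0$ for each $\theta$. By (a) and Markov's inequality, the expectation in (c) is eventually at most
\[
\int e_n\,dF+\frac{12\hi}{\lo}\sqrt{\Delta_n},
\]
which tends to zero by bounded convergence.
\end{proof}

\begin{remark}
The limit is a PBE of the game with $\eps=0$ and unrestricted salaries: type $\theta$ claims $\theta$ and is fired at $\tau_\theta$, and claims outside $\Theta$ are attributed to $\lo$. In that game the employer is indifferent on the equilibrium path, so other firing rules also support separation. With a finite menu, however, the best response to $c$ is unique unless $\Pi_c=\delta_c$. Theorem~\ref{main} shows that the vanishing residual uncertainty always breaks the indifference in favor of $\tau_\theta$. We do not claim that the PBE for a fixed menu is unique.
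\end{remark}

\section{Explicit solutions and extensions}\label{ext}

The next lemma provides the lower and upper bounds that we use to compute $U^*$. Recall $\kappa$ and $\psi$ from Remark~\ref{cross}.

\begin{lemma}\label{bounds}
\begin{itemize}
\item[\normalfont(a)] Let $V:\Theta\to(0,\infty)$ be continuous. Suppose that for each $\theta\in\Theta$ there is a rule $R$ with $\theta T_R\leq V$ on $\Theta\cap[\lo,\theta]$ and equality at $\theta$. Then $V\leq U^*$.
\item[\normalfont(b)] Let $S\in\mathcal S$ and $Q=1-T_S$. For $z>0$ and $p=\psi(z/(2\kappa))^2$,
\[
Q(\theta-z)\leq Q(\theta)^p,\qquad\text{and}\qquad\kappa T_S'(\theta)\leq Q(\theta)\log\frac1{Q(\theta)},
\]
where the last expression is read as zero if $Q(\theta)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\max_\Theta V/U^*=1/\lambda>1$. Let $\theta$ be the smallest maximizer and $R$ the corresponding rule. Then $(\lambda\theta,R)$ violates \eqref{star}.

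(b) Put $\eta=z/\sigma$ and $\zeta=\eta/(1-p)$. The choice of $p$ means that $\eta^2p=2r(1-p)^2$. Therefore
\begin{align*}
Q(\theta-z)&=\E_\theta\left[e^{-r\tau-\eta W_\tau-\eta^2\tau/2}\,\mathbf 1_{\{\tau<\infty\}}\right]\\
&=\E_\theta\left[(e^{-r\tau})^p\big(e^{-\zeta W_\tau-\zeta^2\tau/2}\big)^{1-p}\,\mathbf 1_{\{\tau<\infty\}}\right]\leq Q(\theta)^p,
\end{align*}
by H\"older's inequality and optional sampling. Since $p=1-z/\kappa+o(z)$, the second inequality follows as $z\downarrow0$.
\end{proof}

\subsection{Two capacities}

Let $\Theta=\{\mu_0,\mu_1\}$ with $0<\mu_0<\mu_1$, as in \cite{ET}, and let $p=\psi((\mu_1-\mu_0)/(2\kappa))^2$. Since $U^*(\mu_0)=\mu_0$, the rule $R^{\mu_1}$ has $Q(\mu_0)\geq1-\mu_0/\mu_1$. Lemma~\ref{bounds}(b) gives $Q(\mu_1)\geq(1-\mu_0/\mu_1)^{1/p}$. By \eqref{line}, a straight boundary with slope $(\mu_0+\mu_1)/2$ and a suitable intercept turns both inequalities into equalities. By Lemma~\ref{bounds}(a) and Theorem~\ref{main}(b), this boundary defines $\tau_{\mu_1}$, and
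\[
U^*(\mu_1)=\mu_1\left(1-\Big(1-\frac{\mu_0}{\mu_1}\Big)^{1/p}\right).
\]

\subsection{An interval of capacities}

Let $g(\theta,u)=(\theta-u)\log\frac{\theta}{\theta-u}$ for $0\leq u<\theta$, and $g(\theta,u)=0$ for $u\geq\theta$. Let $\widehat U$ solve
\begin{equation}\label{ode}
\kappa\,\widehat U'(\theta)=g(\theta,\widehat U(\theta)),\qquad\widehat U(\lo)=\lo .
\end{equation}
The function $g$ is continuous, $0\leq g\leq\theta$, and $g(\theta,u)-u$ is non-increasing in $u$. Hence a solution exists on $[\lo,\infty)$. By Gronwall's inequality it is unique and dominates every Lipschitz subsolution with the same initial value. It is non-decreasing, and $\widehat U(\theta)<\theta$ for $\theta>\lo$. Put
\[
\ell(\theta):=\log\frac{\theta}{\theta-\widehat U(\theta)} .
\]
By \eqref{line}, the salary $c$ together with the constant loss limit $\sigma\ell(c)/\sqrt{2r}$ gives type $c$ the payoff $\widehat U(c)$. A lower type $y$ is not attracted by this offer if
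\begin{equation}\label{IC}
c\left(1-e^{-\ell(c)\psi((c-y)/\kappa)}\right)\leq\widehat U(y).
\end{equation}
Let $\mu^*=\mu^*(\lo,\kappa)$ be the supremum of all $x$ such that \eqref{IC} holds for $\lo\leq y<c\leq x$.

\begin{theorem}\label{explicit}
Let $\Theta=[\lo,\hi]$ with $0<\lo<\hi$.
\begin{itemize}
\item[\normalfont(a)] We have $U^*\leq\widehat U$. The boundaries $B_\theta$, $\theta\in(\lo,\hi]$, are all constant in time if and only if $\hi\leq\mu^*$. In that case
\[
U^*=\widehat U,\qquad B_\theta\equiv\frac{\sigma}{\sqrt{2r}}\,\ell(\theta).
\]
\item[\normalfont(b)] For all $\sigma$ and $r$ we have $\frac54\lo\leq\mu^*<\infty$.
\item[\normalfont(c)] As $\kappa\to0$ with $\Theta$ fixed, $\kappa\log\mu^*\to2\lo$, and for each $\theta\in(\lo,\hi]$,
\[
\theta-U^*(\theta)\sim\frac{\kappa}{\log(1/\kappa)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) At an interior point $\theta$ where $U^*$ is differentiable, it is tangent to $\theta T_{R^\theta}$. By Lemma~\ref{bounds}(b), $\kappa(U^*)'\leq g(\theta,U^*)$ almost everywhere, so $U^*\leq\widehat U$.

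If $\hi\leq\mu^*$, then \eqref{IC} holds for $\lo\leq y<c\leq\hi$ (by continuity when $c=\mu^*$). Lemma~\ref{bounds}(a) gives $\widehat U\leq U^*$, and the uniqueness in Theorem~\ref{main}(b) identifies the rules. Conversely, suppose that all boundaries are constant. By \eqref{line}, the derivative bound in Lemma~\ref{bounds}(b) is then an equality. So $U^*=\widehat U$ and $B_\theta=\sigma\ell(\theta)/\sqrt{2r}$, and \eqref{onesided} becomes \eqref{IC}. Thus $\hi\leq\mu^*$.

(b) Both \eqref{ode} and \eqref{IC} are homogeneous. We may therefore measure capacities in units of $\kappa$, so that $\kappa=1$ and the left endpoint is $m:=\lo/\kappa$. Put $w=\theta-\widehat U$ and $q=\widehat U'$. Then $q(m)=0$, and for $\theta>m$,
\begin{equation}\label{system}
q=w\ell=\theta\ell e^{-\ell},\quad w'=1-q,\quad q'=(1-q)(\ell-1)+\frac w\theta,\quad\ell'=\ell-\frac{e^\ell-1}{\theta}.
\end{equation}
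We first prove that
\begin{equation}\label{local}
\text{\eqref{IC} holds if $\widehat U(y)\geq\tfrac45c$ and $q\leq1.14$ on $[y,c]$.}
\end{equation}
Fix $\theta\in[y,c]$ and let $u=\widehat U(\theta)$. For $x\in(\theta,c]$ we have $l:=\log\frac x{x-u}\geq\log5$, and hence
\[
\partial_x\big(g(x,u)^2\big)=2(x-u)\,l\,(l-1+e^{-l})\geq2.6\,(x-\theta),
\]
because $(\log5)(\log5-\frac45)>1.3$. Since $g(\theta,u)=q(\theta)$ and $1.14^2<1.3$, integration gives
\[
g(c,u)^2\geq q(\theta)^2\big(1+(c-\theta)^2\big).
\]
The function $H(\theta)=\log\frac c{c-\widehat U(\theta)}$ therefore satisfies
\[
(\log H)'(\theta)=\frac{q(\theta)}{g(c,\widehat U(\theta))}\leq\frac1{\sqrt{1+(c-\theta)^2}} .
\]
Integrating over $[y,c]$ yields $H(y)\geq\ell(c)\psi(c-y)$, which is \eqref{IC}. This proves \eqref{local}.

On $[m,\frac54m]$ we have $\widehat U\geq m$, and so $\ell\geq\log5$. Consider a maximal subinterval on which $q>1$. At its left endpoint $q=1$, so $w\leq1/\log5$ there. On the subinterval $w$ decreases, and $q'\leq w/\theta$ by \eqref{system}. Hence
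\[
q\leq1+\frac{\log(5/4)}{\log5}<1.14\qquad\text{on }[m,\tfrac54m],
\]
and \eqref{local} gives $\mu^*\geq\frac54m$.

If $\ell$ were bounded on $[m+1,\infty)$, then \eqref{system} would give $\ell'\geq\ell/2$ for large $\theta$, which is absurd. So there are $c_n\to\infty$ with $\ell(c_n)\geq3m$. Since $\psi(x)\sim1/(2x)$ as $x\to\infty$, the left-hand side of \eqref{IC} at $(y,c)=(m,c_n)$ has lower limit at least $3m/2>\widehat U(m)$. Thus $\mu^*<\infty$.

(c) We keep the same units and let $m\to\infty$. For $m\geq10$ we have $w'<0$ wherever $w=1$. Hence $w\leq1$ and $\ell\geq\log\theta>2$. By \eqref{system}, $q'\geq1-q$ where $q\leq1$, and $q'<0$ where $q\geq1+1/m$. It follows that
\begin{equation}\label{q}
1-e^{-(\theta-m)}\leq q(\theta)\leq1+1/m .
\end{equation}
Since $q=\theta\ell e^{-\ell}$, we obtain $\ell(\theta)\sim\log\theta$, uniformly in $\theta\geq m+1$.

Fix $\eta\in(0,1)$. Let $m$ be large, and let $m\leq y<c\leq e^{(2-\eta)m}$. If $\widehat U(y)\geq\frac45c$, then \eqref{IC} holds by \eqref{local} and \eqref{q}. Otherwise $c>\frac54m$ and $y<\frac45c+1$, so $c-y\geq c/6$ and $\ell(c)\leq(2-\eta/2)m$. As $\psi(x)\leq1/(2x)$, the left-hand side of \eqref{IC} is at most
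\[
P:=\frac{c\,\ell(c)}{2(c-y)}\leq3\ell(c).
\]
If $c\leq m^2$, then $P=O(\log m)$, so $P\leq m$. If $c>m^2$ and $y<7m$, then $P\leq\ell(c)/(2-14/m)\leq m$. If $y\geq7m$, then $P\leq6m\leq y-1$. In each case $P\leq\widehat U(y)$, so $\log\mu^*\geq(2-\eta)m$.

On the other hand, take $y=m$ and $c=e^{(2+\eta)m}$. Since $\ell(c)\geq\log c$, the left-hand side of \eqref{IC} is at least $(\frac12+o(1))\log c>m$. So $\log\mu^*\leq(2+\eta)m$ for large $m$.

In the original units this gives $\kappa\log\mu^*\to2\lo$. In particular $\hi\leq\mu^*$, and so $U^*=\widehat U$, for small $\kappa$. The last assertion now follows from $w=q/\ell$ and \eqref{q}.
\end{proof}

\begin{remark}
If $\hi\leq\mu^*$, then every type $\theta>\lo$ is hired, and
\[
\P_\theta(\tau_\theta>t)=2\Phi\big(\ell(\theta)/\sqrt{2rt}\big)-1,
\]
where $\Phi$ is the standard normal distribution function. The employee is correctly assessed, yet is fired in finite time almost surely, and the mean tenure is infinite. For $\hi>\mu^*$ a constant loss limit fails to deter some distant lower type. Theorem~\ref{main} still applies in that case, but we have no closed form for all of the boundaries.
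\end{remark}

\subsection{Other perturbations}

The idea behind strategic stability \cite{KM} is that a prediction should survive every small perturbation of the strategies. By Theorem~\ref{main}, $U^*$ is the only limit value that can survive all perturbations $\varphi$. For finitely many types we show that it does survive them, along menus that avoid $\Theta$.

\begin{theorem}
Let $\Theta\subset(0,\infty)$ be finite and let $\eta>0$. There is $\Delta_1>0$ with the following property. For every menu with $\Delta\leq\Delta_1$ and $\mathcal C\cap\Theta=\emptyset$, every $\varphi\in\mathcal A$, and all sufficiently small $\eps>0$, the game with parameters $(\eps,\varphi)$ has a PBE with $|U-U^*|<\eta$ on $\Theta$.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ so that distinct types are at least $2\gamma$ apart. Let $\mathcal G$ denote the sincere game in which the probability of sincerity is $1/2$. By Theorem~\ref{main} we can choose $\Delta_1\leq\min\{\Delta_0,\gamma/2\}$ so that every PBE of $\mathcal G$ with $\Delta\leq\Delta_1$ has two properties: $|U-U^*|<\eta$ on $\Theta$, and each strategic type $\theta$ uses some claim $k$ with $|k-\theta|<\gamma$.

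We claim that $k=s(\theta)$. By Theorem~\ref{main}(a), no type above $\theta$ claims less than $\theta+\gamma$. If $k>\theta$, then $S_k=0$, contrary to \eqref{floor}. Since $k\neq\theta$, we get $k\leq c:=s(\theta)$. Put $D=T_{S_c}-(k/c)T_{S_k}$. The only claimant of $c$ above $c$ is $\theta$, and $D(\theta)\leq0$. At the other claimants $D\geq0$, by \eqref{below}. Optimality of $S_c$ now gives
\[
0\geq\int(y-c)D\,d\Pi_c\geq\Big(1-\frac kc\Big)\int(y-c)T_{S_c}\,d\Pi_c .
\]
We saw in the proof of Lemma~\ref{touch} that $S_c\neq0$, so the last integral is positive by Lemma~\ref{unique}. Hence $k=c$. Thus $a_{s(\theta)}(\theta)>0$ for all $\theta$, in every PBE of $\mathcal G$.

Consider the game $\mathcal G_\eps$ in which the employee follows $\varphi$ with probability $\eps$, and otherwise is sincere or strategic with equal probabilities. It has a PBE by Lemma~\ref{exist}. Since $\Theta$ is finite, strategies and beliefs range over compact sets, and every limit point of these equilibria as $\eps\to0$ is a PBE of $\mathcal G$. For small $\eps$, each PBE of $\mathcal G_\eps$ therefore satisfies $|U-U^*|<\eta$ and $a_{s(\theta)}(\theta)>0$ for all $\theta$. The sincere claim is then optimal for every type. Replacing $a$ by the average of $a$ and the sincere strategy gives the required PBE of the game with parameters $(\eps,\varphi)$.
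\end{proof}

\end{document}
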